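# Exact Second-Order Conditions for a Strong Minimum in Discrete Optimal Control without Smoothness in the Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a discrete optimal control problem with a convex terminal constraint. The dynamics has a second-order expansion in the state, uniform in the control and with a compact set of coefficients, and the velocity sets are convex near the reference trajectory. No smoothness in the control is assumed. We obtain a second-order necessary condition that contains the condition of Mingaleeva and Shvartsman. For a normal trajectory satisfying an error bound, it determines the constant of quadratic growth exactly. If the endpoint is free, a version of this formula holds without convexity. The formula becomes explicit in two cases. For polyhedral data with lower semicontinuous multiplier sets, needle variations suffice. For equality constraints, under controllability and sharp-maximum assumptions, the constant is the least eigenvalue of a family of quadratic forms. Examples show that neither the error bound nor the semicontinuity can be omitted.

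## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

When a discrete system is not smooth in the control, the usual second variation is unavailable, and second-order tests are built from needle variations. Such tests can reject a process but do not certify one. Our aim is to complete them to conditions that do both.

Consider the problem

$$
\begin{gathered}
\varphi(x(N+1))\to\min,\qquad g(x(N+1))\in K,\\
x(t+1)=f(t,x(t),u(t)),\quad u(t)\in U(t),\quad t\in[0,N],\quad x(0)=x_0 .
\end{gathered}\tag{1}
$$

Here $[0,N]=\{0,\dots,N\}$, $x(t)\in\mathbb R^n$, the $U(t)$ are arbitrary sets, and $K\subset\mathbb R^m$ is closed and convex. The case $m=0$ is the problem with a free endpoint.

Fix an admissible process $(\bar x,\bar u)$. After a translation, $G=(\varphi,g)$ vanishes at $\bar x(N+1)$. Put $Q=(-\infty,0]\times K$. We call the process *optimal* if $\varphi(x(N+1))\ge0$ for all admissible trajectories $x$ near $\bar x$, whatever their controls. Its *growth constant* is

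$$
c^*=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{\varphi(x(N+1))}{\|x-\bar x\|^2},\qquad \|x\|^2=\sum_t|x(t)|^2 .
$$

The lower limit is over admissible trajectories, and $\inf\varnothing=+\infty$. Optimality implies $c^*\ge0$, and $c^*>0$ implies strict optimality. We do not try to decide the case $c^*=0$.

Let $H(t,x,u,p)=p^Tf(t,x,u)$. The discrete maximum principle holds for convex velocity sets [2], and tests for singular controls that use a second, matrix, adjoint variable go back to Gabasov and Kirillova [3]. For $m=0$, Mingaleeva and Shvartsman [1] proved the following test without smoothness in $u$. If $v\in U(\theta)$ gives $H$ the same value as the optimal control $\bar u(\theta)$, then

$$
\Psi(\theta+1)[f(\theta,\bar x(\theta),v)-\bar x(\theta+1)]^2\ge0, \tag{2}
$$

where $\Psi[w]^2=w^T\Psi w$, $\Psi(N+1)=\varphi_{xx}$, and $\Psi(t)=f_x^T\Psi(t+1)f_x-H_{xx}$ along the process.

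We have made two corrections in quoting this result. First, [1] prints $+H_{xx}$, which would reject the optimal control $u=0$ for $x(1)=u$, $x(2)=x(1)^2$, $\varphi=x$. Second, optimality among nearby controls is not enough, as $x(1)=\max(|u|-1,0)$, $\varphi=-x^2$, $\bar u=0$ shows.

Mardanov, Melikov, and their coauthors [4–6] later weakened the convexity assumption and obtained further necessary conditions. Problems smooth in the control are treated in [7–9]. Mathematical programming offers very general second-order conditions [10–13], but their versions without a gap characterize isolated solutions. In problem (1), a continuum of controls with different adjoint functions may generate the same trajectory; see [14] for the difficulties caused by nonisolated solutions. We know of no earlier formula for $c^*$ that covers this situation.

Since $x(0)$ is fixed, we replace $f(0,x,u)$ by $f(0,x_0,u)$. Our assumptions are as follows.

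**(A1)** $G$ is continuous near $\bar x(N+1)$ and has a second-order Taylor expansion there, with derivatives $G_x,G_{xx}$.

**(A2)** The functions $f(t,\cdot,u)$ are continuous in a common neighborhood of $\bar x(t)$. They have second-order Taylor expansions at $\bar x(t)$, with remainder $o(|x-\bar x(t)|^2)$ uniformly in $u$. The set of jets $(f,f_x,f_{xx})(t,\bar x(t),u)$, $u\in U(t)$, is compact.

**(A3)** The sets $f(t,x,U(t))$ are convex for $x$ near $\bar x(t)$.

A *mixed control* $\mu$ assigns to each $t$ a finitely supported probability measure on $U(t)$. Functions of $u$ are extended to mixed controls by averaging. By (A3), a trajectory of a mixed control that is close to $\bar x$ is also the trajectory of an ordinary control. We write $f_x(t,\mu)$ and $f_{xx}(t,\mu)$ for the derivatives at $\bar x(t)$, and we set

$$
\Delta f(t,\mu)=f(t,\bar x(t),\mu(t))-\bar x(t+1),\qquad z(t,\mu)=(\Delta f(t,\mu),f_x(t,\mu)).
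$$

The values of $z(t,\cdot)$ form a compact convex set $Z(t)$. Convergence of mixed controls means convergence of their jets, so every sequence has a convergent subsequence.

A mixed control $\omega$ is a *representation* of $\bar x$ if $\Delta f(t,\omega)=0$ for all $t$. For a representation $\omega$ and vectors $a=(a(0),\dots,a(N))$, put

$$
\xi(0)=0,\qquad \xi(t+1)=f_x(t,\omega)\xi(t)+a(t),\qquad L_\omega a=G_x\xi(N+1). \tag{3}
$$

For $\lambda=(\lambda_0,\nu)\in\mathbb R^{1+m}$, define $p$ by

$$
p(N+1)=-G_x^T\lambda,\qquad p(t)=f_x(t,\omega)^Tp(t+1).
$$

The cone $\Lambda(\omega)$ of *multipliers* consists of those $\lambda$ for which $\lambda^Ty\le0$ on $Q$ and the maximum condition holds:

$$
p(t+1)^T\Delta f(t,u)\le0,\qquad u\in U(t),\quad t\in[0,N]. \tag{4}
$$

Let $\Lambda_1(\omega)=\{\lambda\in\Lambda(\omega):\lambda_0=1\}$. The trajectory is *normal* if every representation has nonzero multipliers and all of them have $\lambda_0>0$. For $n\times n$ matrices $B(t)$, put

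$$
\Omega(\omega,\lambda,a,B)=\tfrac12\lambda^TG_{xx}[\xi(N+1)]^2-\sum_{t=0}^Np(t+1)^T\Big(B(t)\xi(t)+\tfrac12f_{xx}(t,\omega)[\xi(t)]^2\Big).
$$

A *variation* $\mathcal V$ consists of a triple $(\omega,a,B)$, numbers $\varepsilon_k\downarrow0$, and representations $\omega_k$. A *realization* of $\mathcal V$ is a sequence of mixed controls $\mu_k$ and points $y_k\in Q$ such that

$$
\mu_k\to\omega,\qquad \frac{\Delta f(t,\mu_k)}{\varepsilon_k}\to a(t),\qquad \frac{f_x(t,\mu_k)-f_x(t,\omega_k)}{\varepsilon_k}\to B(t), \tag{5}
$$

and the finite limit

$$
s=\lim_{k\to\infty}\varepsilon_k^{-2}\big(L_{\omega_k}\Delta f(\cdot,\mu_k)-y_k\big) \tag{6}
$$

exists. Let $S(\mathcal V)$ be the set of these limits. If it is nonempty, we call $\mathcal V$ *critical* and put

$$
\kappa(\mathcal V,\lambda)=\inf\{\lambda^Ts:s\in S(\mathcal V)\}.
$$

For $m=0$, this term measures the loss in the Hamiltonian, divided by $\varepsilon_k^2$, caused by nonsingular controls.

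The set $S(\mathcal V)$ is modeled on Penot's compound tangent set [10]. The idea of attaching an adjoint function to every way of generating a trajectory is known in continuous time [15]. Here the representation is also allowed to drift with $k$, and Example 3 shows that this is necessary.

Finally, let $\rho_t(u)$ be the distance from $f_x(t,u)$ to the set of matrices $f_x(t,\omega)$, where $\omega$ ranges over the representations. We use the following error bound.

**(E)** There is a constant $C$ such that every representation has a multiplier $\lambda$ with $|\lambda|\le1$, possibly zero, for which

$$
\rho_t(u)^2\le C\big(|\Delta f(t,u)|^2-p(t+1)^T\Delta f(t,u)\big),\qquad u\in U(t),\quad t\in[0,N].
$$

For instance, (E) holds if $f=f^1(t,x)+f^2(t,u)$ with arbitrary $f^2$. It also holds if $f_x$ is Lipschitz in $u$ and, for some multiplier, $H$ falls off at least quadratically from $\bar u(t)$ on $U(t)$.

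**Theorem 1.** *Let (A1)–(A3) hold.*

*(a) Suppose that $c^*\ge c$ with $c\in\mathbb R$; for an optimal process one can take $c=0$. Then every representation has a nonzero multiplier. For every critical variation there is a nonzero $\lambda\in\Lambda(\omega)$ such that*

$$
\Omega(\omega,\lambda,a,B)+\kappa(\mathcal V,\lambda)\ge c\lambda_0\|\xi\|^2. \tag{7}
$$

*(b) If the trajectory is normal, then*

$$
c^*\le\inf_{\mathcal V\ \mathrm{critical},\ \|\xi\|=1}\ \max_{\lambda\in\Lambda_1(\omega)}\big\{\Omega(\omega,\lambda,a,B)+\kappa(\mathcal V,\lambda)\big\}, \tag{8}
$$

*with equality if (E) holds.*

*(c) For $m=0$, assertion (b) remains true without (A3) and normality, after the following changes: only ordinary controls are used in all definitions, the maximum in (8) is replaced by the value at $\lambda=1$, and any $\lambda\in[0,1]$ is allowed in (E).*

The term $\kappa$ is defined through limits. The remaining results are free of it.

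A pair $(a,B)$ is a *critical needle variation* at $\omega$ if

$$
(a(t),B(t))\in\operatorname{cone}(Z(t)-z(t,\omega))\ \text{ for all }t,\qquad L_\omega a\in\operatorname{cone}Q,
$$

where $\operatorname{cone}$ denotes the set of nonnegative multiples.

**Corollary 1.** *Under the assumptions of Theorem 1(a), for every representation $\omega$ and every critical needle variation at $\omega$ there is a nonzero $\lambda\in\Lambda(\omega)$ with*

$$
\Omega(\omega,\lambda,a,B)\ge c\lambda_0\|\xi\|^2 .
$$

Inequality (2) is the case of $m=0$, $\omega=\bar u$, and a single needle, for which $2\Omega=\Psi(\theta+1)[a(\theta)]^2$. It follows under the hypotheses of [1] alone. Indeed, start the system from $\bar x(\theta)$, let the next state range over the segment joining $\bar x(\theta+1)$ to $f(\theta,\bar x(\theta),v)$, and use $\bar u$ afterwards. This subproblem satisfies (A1)–(A3).

For a normal trajectory, define

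$$
c_{\rm n}=\inf\ \max_{\lambda\in\Lambda_1(\omega)}\Omega(\omega,\lambda,a,B),
$$

where the infimum is over all representations and all critical needle variations with $\|\xi\|=1$. Corollary 1 gives $c^*\le c_{\rm n}$.

**Theorem 2.** *Let (A1)–(A3) hold, let the trajectory be normal, and let $K$ and all $Z(t)$ be polyhedral. Suppose that $\Lambda_1(\omega)$ is lower semicontinuous as a function of the matrices $f_x(\cdot,\omega)$. Then $c^*=c_{\rm n}$.*

*The semicontinuity holds whenever the normalized multiplier of each representation is unique, in particular for $m=0$.*

The sets $Z(t)$ are polyhedral for convexified switching among finitely many smooth modes, however the modes and weights are parametrized by $u$.

Our last theorem allows arbitrary sets $Z(t)$. Let $E(t)$ be the subspace of vectors $a$ such that $\pm\tau a\in\Delta f(t,U(t))$ for some $\tau>0$, and put $E=\prod_tE(t)$. Choose controls $v_i\in U(t)$ such that the vectors $\Delta f(t,v_i)$ form a basis of $E(t)$. Define a linear map $\Sigma(t)$ from $E(t)$ to matrices by

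$$
\Sigma(t)\Delta f(t,v_i)=f_x(t,v_i)-f_x(t,\bar u).
$$

Let $Z_0(t)$ consist of the points of $Z(t)$ whose first component lies in $E(t)$, and let

$$
\mathcal A(\omega)=\{a\in E:\ g_x\xi(N+1)=0\}.
$$

**Theorem 3.** *Let (A1)–(A3) hold, and let $K=\{0\}$ or $m=0$. Suppose that every representation $\omega$ has a nonzero multiplier and that the corresponding map $a\mapsto g_x\xi(N+1)$ sends $E$ onto $\mathbb R^m$. Then $\Lambda_1(\omega)$ is a single point $\lambda_\omega$. With $p$ corresponding to $\omega$ and $\lambda_\omega$, the following assertions hold.*

*(a) For every $\omega$, every $a\in\mathcal A(\omega)$, and every mixed control $\mu$ with $\Delta f(t,\mu)\in E(t)$,*

$$
p(t+1)^T\big(f_x(t,\mu)-f_x(t,\omega)-\Sigma(t)\Delta f(t,\mu)\big)\xi(t)=0. \tag{9}
$$

*(b) Suppose in addition that the maximum of $H$ is sharp: for some $C$ and all $\omega$, $t$, and $u\in U(t)$,*

$$
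\operatorname{dist}(z(t,u),Z_0(t))\le-C\,p(t+1)^T\Delta f(t,u). \tag{10}
$$

*Then*

$$
c^*=\min\{\Omega(\omega,\lambda_\omega,a,\Sigma a):\ \omega\text{ a representation},\ a\in\mathcal A(\omega),\ \|\xi\|=1\}, \tag{11}
$$

*where the minimum over the empty set is $+\infty$.*

Condition (10) is automatic at every step where $\bar x(t+1)$ lies in the relative interior of the velocity set. Identity (9) says that the increment of $H_x\xi$ is a linear function of the increment of the velocity within $E(t)$. Thus optimality forces a linear structure on data that need not even be continuous in $u$.

For $m=0$, this yields a matrix criterion. Let $V(t)$ have columns $\Delta f(t,v_i)$, and let $M(t)$ have rows $p(t+1)^T(f_x(t,v_i)-f_x(t,\bar u))$. Put $A(t)=f_x(t,\omega)$ and $H_{xx}(t)=p(t+1)^Tf_{xx}(t,\omega)$. Starting from $P(N+1)=\varphi_{xx}$, define

$$
\begin{gathered}
R(t)=V^TP(t+1)V,\qquad Y(t)=V^TP(t+1)A-M,\\
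P(t)=A^TP(t+1)A-H_{xx}-Y^TR^{-1}Y .
\end{gathered}\tag{12}
$$

The last term is absent if $E(t)=\{0\}$.

**Corollary 2.** *Let $m=0$, and let the assumptions of Theorem 3(b) hold. Then $c^*>0$ if and only if, for every representation, recursion (12) produces positive definite matrices $R(N),\dots,R(0)$.*

The matrix $\Psi$ in (2) is obtained from (12) by taking $\omega=\bar u$ and deleting the last term.

**Example 1.** Let $x(1)=(u,0)$ with $|u|\le1$, and let

$$
x(2)=\big(v+\alpha x_1(1),\ x_1(1)^2+\vartheta vx_1(1)\big),\qquad \varphi=x_1^2+x_2 .
$$

Here $(v,\alpha)$ is an arbitrary function of the second control that maps onto the closed unit disk and vanishes at $\bar u(1)$. For $\bar x=0$, inequality (2) holds for every $\vartheta$.

The representations correspond to $\alpha\in[-1,1]$, and Theorem 3 applies. With $X=\xi_1(1)$ and $W=\xi_1(2)$,

$$
\Omega=(1-\vartheta\alpha)X^2+\vartheta XW+W^2 .
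$$

Hence $c^*=1-\frac12(1+\sqrt2)|\vartheta|$. The single representation $\bar u$ would give the larger value $1-|\vartheta|/2$, even with needles at both steps.

**Example 2.** The exponent 2 of $\rho_t$ in (E) cannot be increased. Take $r>2$ and $r/(r-1)<b<2$. Let $x(1)=(u_1,u_2)$ with $|u_1|^b\le u_2\le1$, and let

$$
x(2)=\big(0,\ x_2(1)-x_1(1)u+|u|^r\big),\quad |u|\le1,\qquad \varphi=x_2 .
$$

The zero trajectory is normal and has one representation. Condition (E) holds with $\rho_t^r$ in place of $\rho_t^2$.

Finiteness of (6) forces the second components of $\Delta f$ to be $O(\varepsilon_k^2)$. Since $b<2$, this gives $a=0$, so the right-hand side of (8) is $+\infty$. However, the choice $u_1=\tau$, $u_2=\tau^b$, $u=\frac12\tau^{1/(r-1)}$ has cost

$$
\tau^b-(\tfrac12-2^{-r})\tau^{r/(r-1)}<0
$$

for small $\tau>0$.

**Example 3.** The semicontinuity in Theorem 2 cannot be omitted. Let the state consist of $w_1,w_2$ and coordinates $x_I$, $I\subset\{1,2,3,4\}$, all initially zero. Step 0 selects $(x_\varnothing,w_1,w_2)\in[0,1]^3$. Step $i=1,\dots,4$ selects $\sigma_i\in[0,1]$, sets $x_{I\cup\{i\}}=\sigma_ix_I$ for $I\subset\{1,\dots,i-1\}$, and keeps the other coordinates. Let $K=(-\infty,0]^2$ and

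$$
\begin{gathered}
\varphi=w_1+w_2+\tfrac18(x_{13}+x_{14}+x_{23}+x_{24})-\tfrac34x_\varnothing^2,\\
g=(x_\varnothing^2-w_1-x_{12},\ x_\varnothing^2-w_2-x_{34}).
\end{gathered}
$$

The representations of $\bar x=0$ correspond to $\sigma\in[0,1]^4$. Their multipliers are given by

$$
0\le\nu_j\le\lambda_0,\qquad \nu_1\sigma_1\sigma_2+\nu_2\sigma_3\sigma_4\le\tfrac18\lambda_0(\sigma_1+\sigma_2)(\sigma_3+\sigma_4),
$$

so the trajectory is normal.

A critical needle variation with $\xi\ne0$ does not change $w$ and requires $(\sigma_1+\sigma_2)(\sigma_3+\sigma_4)=0$. By symmetry, let $\sigma_3=\sigma_4=0$. Then $(1,0,1)$ is a multiplier, and

$$
\Omega=\tfrac14\xi_\varnothing^2+\tfrac18(\sigma_1+\sigma_2)(\delta_3+\delta_4)\xi_\varnothing,
$$

where $\xi_\varnothing>0$ and $\delta_3,\delta_4\ge0$ are the variations of $x_\varnothing,\sigma_3,\sigma_4$. Since $\|\xi\|\le C\xi_\varnothing$, we obtain $c_{\rm n}>0$.

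Nevertheless, $x_\varnothing=\tau$, $w=0$, $\sigma_i=\sqrt\tau$ is admissible and has cost $-\tau^2/4$. Here $\rho_t\equiv0$, so (8) is exact. It would not be exact if we required $\omega_k=\omega$: every critical variation would then be a critical needle variation with $\kappa\ge0$.

## 2. PROOF OF THE MAIN RESULTS

Put $e=(1,0)\in\mathbb R^{1+m}$. Summation of the adjoint equation against (3) gives

$$
\lambda^TL_\omega a=-\sum_tp(t+1)^Ta(t). \tag{13}
$$

Consequently, $\lambda\in\Lambda(\omega)$ if and only if

$$
\lambda^T\big(L_\omega\Delta f(\cdot,\mu)-y\big)\ge0\quad\text{for all mixed }\mu\text{ and all }y\in Q. \tag{14}
$$

For a triple $(\omega,a,B)$, set

$$
b(t)=B(t)\xi(t)+\tfrac12f_{xx}(t,\omega)[\xi(t)]^2,\qquad q=L_\omega b+\tfrac12G_{xx}[\xi(N+1)]^2 .
$$

By (13), $\lambda^Tq=\Omega(\omega,\lambda,a,B)$.

The map $\Lambda$ has a closed graph. For a normal trajectory, the sets $\Lambda_1(\omega)$ are uniformly bounded, since otherwise a limit of unit multipliers would have $\lambda_0=0$. They are therefore compact, and if all of them are single points, they depend continuously on $f_x(\cdot,\omega)$. This proves the last sentence of Theorem 2. Since $\kappa(\mathcal V,\cdot)$ is upper semicontinuous, the maximum in (8) is attained.

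**Lemma 1.** *If $\mu_k$ satisfies (5), then the corresponding trajectories satisfy $(x_k-\bar x)/\varepsilon_k\to\xi$ and*

$$
G(x_k(N+1))=L_{\omega_k}\Delta f(\cdot,\mu_k)+\varepsilon_k^2q+o(\varepsilon_k^2). \tag{15}
$$

**Proof.** Let $\xi_k$ solve (3) for $\omega_k$ and $\Delta f(\cdot,\mu_k)/\varepsilon_k$, and let $\eta$ solve (3) for $\omega$ and $b$. By (5), $f_x(t,\omega_k)\to f_x(t,\omega)$, so $\xi_k\to\xi$.

The uniform remainder estimate in (A2) is preserved by averaging. Hence $h_k=x_k-\bar x$ satisfies

$$
h_k(t+1)=\Delta f(t,\mu_k)+f_x(t,\mu_k)h_k(t)+\tfrac12f_{xx}(t,\mu_k)[h_k(t)]^2+o(|h_k(t)|^2). \tag{16}
$$

Induction on $t$, using (5), gives

$$
h_k(t)=\varepsilon_k\xi_k(t)+\varepsilon_k^2\eta(t)+o(\varepsilon_k^2).
$$

Substitution into the expansion of $G$ yields (15). ∎

Next we describe the sequences used for lower bounds on $c^*$. Let $c\ge c^*$ be real. There are admissible processes $(x_k,u_k)$ and numbers $c_k\to c$ such that

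$$
\varepsilon_k:=\|x_k-\bar x\|\downarrow0,\qquad y_k:=G(x_k(N+1))-c_k\varepsilon_k^2e\in Q. \tag{17}
$$

By (16) and the boundedness of the jets, $\Delta f(t,u_k)=O(\varepsilon_k)$. Passing to a subsequence, we may assume that $u_k\to\omega$, where $\omega$ is a representation.

**Lemma 2.** *Suppose that there are representations $\omega_k$ with*

$$
f_x(t,u_k)-f_x(t,\omega_k)=O(\varepsilon_k),\qquad t\in[0,N]. \tag{18}
$$

*Then a subsequence of $(u_k,y_k)$ realizes a variation with $\|\xi\|=1$, and*

$$
s=ce-q,\qquad L_\omega a=\lim y_k/\varepsilon_k. \tag{19}
$$

*Representations satisfying (18) exist if (E) holds.*

**Proof.** The quotients in (5) are bounded, so they converge along a subsequence. Lemma 1 and (17) then give $\|\xi\|=1$ and (19).

Now assume (E). Choose $\omega_k(t)$ so that $f_x(t,\omega_k)$ is nearest to $f_x(t,u_k)$, and put

$$
r_k^2=\sum_t\rho_t(u_k(t))^2 .
$$

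Let $\lambda_k$ be the vector supplied by (E) for $\omega_k$. The corresponding adjoint functions $p_k$ are bounded. By (16),

$$
G(x_k(N+1))=L_{\omega_k}\Delta f(\cdot,u_k)+O(\varepsilon_kr_k+\varepsilon_k^2).
$$

Multiply by $\lambda_k^T$ and use (13), (17), and $\lambda_k^Ty_k\le0$. This gives

$$
-\sum_tp_k(t+1)^T\Delta f(t,u_k)\le C'(\varepsilon_kr_k+\varepsilon_k^2).
$$

Summing (E) over $t$, we obtain $r_k^2\le C''(\varepsilon_kr_k+\varepsilon_k^2)$. Hence $r_k=O(\varepsilon_k)$. ∎

**Proof of Theorem 1.** (a) Fix a critical variation and write $S=S(\mathcal V)$. Convex combinations of realizations are realizations, so $S$ is convex. Mixing a realization with a fixed pair $(\mu,y)$, taken with weight $\tau\varepsilon_k^2$, preserves (5). Therefore

$$
S+\tau\big(L_\omega\Delta f(\cdot,\mu)-y\big)\subset S,\qquad \tau\ge0. \tag{20}
$$

We claim that $w=c\|\xi\|^2e-q$ is not an interior point of $S$. We use the classical fixed point argument (cf. [2]). If $w$ is interior, then for some $\delta>0$ there is a simplex in $S$ containing a closed ball $D$ centered at $w'=w-\delta e$.

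Choose a realization for each vertex. For $s\in D$, let $(\mu_k^s,y_k^s)$ be their combination with the barycentric coordinates of $s$, and let $x_k^s$ be the corresponding trajectory. For every sequence $s_k\in D$, the controls $\mu_k^{s_k}$ satisfy (5). Lemma 1 thus shows that

$$
\Theta_k(s):=\varepsilon_k^{-2}\big(G(x_k^s(N+1))-y_k^s\big)-q\longrightarrow s
$$

uniformly on $D$.

For large $k$, the map $\Theta_k$ is continuous, because only finitely many control values are involved. Also, $s\mapsto w'+s-\Theta_k(s)$ then sends $D$ into itself. By Brouwer's theorem, $\Theta_k(s_k)=w'$ for some $s_k\in D$. The trajectories $x_k=x_k^{s_k}$ satisfy

$$
G(x_k(N+1))\in Q+\varepsilon_k^2(c\|\xi\|^2-\delta)e,\qquad \|x_k-\bar x\|^2=\varepsilon_k^2(\|\xi\|^2+o(1)).
$$

They are admissible by (A3). For every $c'<c$, the assumption $c^*\ge c$ gives $\varphi(x_k(N+1))\ge c'\|x_k-\bar x\|^2$ for large $k$. Hence $c'\|\xi\|^2\le c\|\xi\|^2-\delta$, which is false for $c'$ close to $c$. This proves the claim.

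By separation, there is a $\lambda\ne0$ with $\lambda^Ts\ge\lambda^Tw$ for all $s\in S$. This is (7). Letting $\tau\to\infty$ in (20) gives (14), so $\lambda\in\Lambda(\omega)$.

For any representation $\omega$, the variation with $\omega_k=\omega$, $a=0$, $B=0$ is critical. Thus every representation has a nonzero multiplier.

(b) Inequality (8) follows from (a) by normalizing $\lambda$. Under (E), Lemma 2 gives, for every real $c\ge c^*$, a critical variation with $\|\xi\|=1$ and $ce-q\in S(\mathcal V)$. For this variation, $\Omega+\kappa\le c$ on $\Lambda_1(\omega)$. Hence equality holds in (8).

(c) Let $(u_k,y_k)$ be a realization by ordinary controls with $\|\xi\|=1$. Its trajectories are admissible. Since $y_k\le0$, formula (15) gives

$$
\varphi(x_k(N+1))\le\varepsilon_k^2(s+q+o(1)).
$$

Thus $c^*\le q+\kappa(\mathcal V,1)$. The proof of Lemma 2 uses neither mixing nor (4), so the reverse inequality follows as in (b). ∎

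**Proof of Corollary 1.** Write

$$
(a(t),B(t))=\alpha(t)\big(z(t,\mu)-z(t,\omega)\big),\qquad \alpha(t)\ge0 .
$$

Take $\omega_k=\omega$ and, for sufficiently small $\varepsilon_k$,

$$
\mu_k(t)=(1-\varepsilon_k\alpha(t))\omega(t)+\varepsilon_k\alpha(t)\mu(t),\qquad y_k=\varepsilon_kL_\omega a\in Q .
$$

This is a realization with $s=0$. Hence $\kappa\le0$, and the assertion follows from (7). ∎

**Proof of Theorem 2.** We must show that $c_{\rm n}\le c$ for every real $c\ge c^*$. Take the sequence (17), with $u_k\to\omega$. The main step is to find drifting representations whose difference from $u_k$ is a needle direction at the *limit* $\omega$.

Fix $t$, and put $z=z(t,\omega)$ and $T=\operatorname{cone}(Z(t)-z)$. The cone $T$ is polyhedral, and $Z(t)$ coincides with $z+T$ near $z$. We claim that every $d=(d_1,d_2)\in T$ has a decomposition

$$
d=\zeta+\delta,\qquad \zeta,\delta\in T,\qquad \zeta_1=0,\qquad |\delta|\le C|d_1|. \tag{21}
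$$

To prove this, use the standard splitting into orthants. Divide $T$ into finitely many polyhedral cones according to the closed orthant containing $d_1$, and fix finitely many generators of each. Express $d$ as a nonnegative combination of the generators of its cone. Let $\zeta$ collect the terms with zero first component, and let $\delta$ collect the others. The $\ell^1$-norm is additive on an orthant, so the coefficients occurring in $\delta$ are bounded by a constant times $|d_1|$. This gives (21).

Apply (21) to $z(t,u_k)-z$:

$$
z(t,u_k)-z=\zeta_k+\delta_k,\qquad \delta_k=O(\varepsilon_k),\qquad \zeta_k\to0 .
$$

For large $k$, the point $z+\zeta_k$ lies in $Z(t)$ and has zero first component. Doing this for every $t$ defines representations $\omega_k$ satisfying (18).

Now apply Lemma 2. We have $(a(t),B(t))=\lim\delta_k/\varepsilon_k\in T$. Since $\operatorname{cone}Q$ is closed, (19) gives $L_\omega a\in\operatorname{cone}Q$. Thus $(a,B)$ is a critical needle variation at $\omega$ with $\|\xi\|=1$.

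Let $\lambda\in\Lambda_1(\omega)$. By lower semicontinuity, there are $\lambda_k\in\Lambda_1(\omega_k)$ converging to $\lambda$. By (19) and (14),

$$
c-\Omega(\omega,\lambda,a,B)=\lim_{k\to\infty}\varepsilon_k^{-2}\lambda_k^T\big(L_{\omega_k}\Delta f(\cdot,u_k)-y_k\big)\ge0. \tag{22}
$$

Since $\lambda$ was arbitrary, $c_{\rm n}\le c$. ∎

**Proof of Theorem 3.** By (4) and (13), every multiplier annihilates $L_\omega E$. The surjectivity assumption therefore implies normality and uniqueness of $\lambda_\omega$. As noted above, $\lambda_\omega$ is then continuous. Moreover, $L_\omega a=0$ for $a\in\mathcal A(\omega)$: its last $m$ components vanish, and it is orthogonal to $\lambda_\omega$.

By convexity, $\Delta f(t,U(t))$ contains a closed ball of $E(t)$ with center $0$ and some radius $r>0$. For nonzero $d\in E(t)$, fix $v_d\in U(t)$ with $\Delta f(t,v_d)=-rd/|d|$. If $\Delta f(t,\mu)=d$, then the mixture

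$$
\mu'(t)=\frac{r\mu(t)+|d|v_d}{r+|d|} \tag{23}
$$

satisfies $\Delta f(t,\mu')=0$ and $|f_x(t,\mu')-f_x(t,\mu)|\le C|d|$.

(a) Fix $\omega$, $a\in\mathcal A(\omega)$, and $t$. Put

$$
\ell(\mu)=p(t+1)^T\big(f_x(t,\mu)-f_x(t,\omega)\big)\xi(t).
$$

First suppose that $\Delta f(t,\mu)=0$. Let $\omega^\tau$ be the representation obtained by replacing $\omega(t)$ with $(1-\tau)\omega(t)+\tau\mu(t)$. Only one matrix in (3) changes, so

$$
L_{\omega^\tau}a=L_\omega a+\tau L_\omega a'=\tau L_\omega a',
$$

where $a'(t)=(f_x(t,\mu)-f_x(t,\omega))\xi(t)$ and $a'$ vanishes at the other steps. Since $a\in E$, the left-hand side is orthogonal to $\lambda_{\omega^\tau}$. Divide by $\tau$ and let $\tau\downarrow0$. By (13), $\ell(\mu)=0$.

Now let $\Delta f(t,\mu)=d\in E(t)\setminus\{0\}$. Applying the preceding conclusion to (23) gives

$$
\ell(\mu)=-|d|\,\ell(v_d)/r .
$$

Thus $\ell(\mu)$ depends only on $d$. It is affine under mixing and vanishes at $d=0$, so it is a linear function of $d$. On the chosen basis,

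$$
\ell(v_i)=\ell(v_i)-\ell(\bar u)=p(t+1)^T\big(\Sigma(t)\Delta f(t,v_i)\big)\xi(t).
$$

This proves (9).

(b) The set in (11) is the continuous image of a compact set, so the minimum is attained if the set is nonempty.

Let $a\in\mathcal A(\omega)$. For small $\tau>0$, choose controls $u(t)$ with $\Delta f(t,u(t))=\tau a(t)$, and put

$$
B(t)=\big(f_x(t,u)-f_x(t,\omega)\big)/\tau .
$$

Then $(a,B)$ is a critical needle variation. By (9), replacing $B$ with $\Sigma a$ does not change $\Omega$. Corollary 1 gives the inequality $\le$ in (11).

For the reverse inequality, first note that by (10) every $z(t,u)$ is within $O(|\Delta f(t,u)|)$ of $Z_0(t)$. Applying (23) to a nearest point gives

$$
\rho_t(u)\le C|\Delta f(t,u)| .
$$

Thus (E) holds with $\lambda=0$.

Let $c\ge c^*$ be real, and take the variation supplied by Lemma 2. Put $\lambda_k=\lambda_{\omega_k}\to\lambda_\omega$, with adjoint functions $p_k$. Relation (22) again holds, so

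$$
\Omega(\omega,\lambda_\omega,a,B)\le c .
$$

By (13), the expression under the limit in (22) is the sum of the nonnegative terms $-\varepsilon_k^{-2}p_k(t+1)^T\Delta f(t,u_k)$ and $-\varepsilon_k^{-2}\lambda_k^Ty_k$. Each term is therefore bounded. By (10), there are mixed controls $\mu_k$ with

$$
\Delta f(t,\mu_k)\in E(t),\qquad z(t,\mu_k)=z(t,u_k)+O(\varepsilon_k^2).
$$

Hence $a\in E$, and (19) shows that $a\in\mathcal A(\omega)$.

The subspaces $\mathcal A(\omega_k)$ are kernels of linear maps that converge to a surjective map. We can therefore choose $a_k\in\mathcal A(\omega_k)$ with $a_k\to a$. Apply (9) to $\omega_k$, $a_k$, and $\mu_k$, divide by $\varepsilon_k$, and pass to the limit:

$$
p(t+1)^T\big(B(t)-\Sigma(t)a(t)\big)\xi(t)=0 .
$$

Consequently, $\Omega(\omega,\lambda_\omega,a,\Sigma a)\le c$ with $\|\xi\|=1$. This proves (11). ∎

**Proof of Corollary 2.** Write $a(t)=V(t)\alpha(t)$. Then $\xi\ne0$ if and only if $\alpha\ne0$. By (11), $c^*>0$ if and only if, for every representation, the quadratic form

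$$
2\Omega=\varphi_{xx}[\xi(N+1)]^2-\sum_t\big(2\alpha(t)^TM(t)\xi(t)+H_{xx}(t)[\xi(t)]^2\big)
$$

is positive definite in $\alpha$.

We complete squares, as in the smooth theory (cf. [7]). Whenever $R(t)$ is invertible,

$$
P(t+1)[A\xi+V\alpha]^2-2\alpha^TM\xi-H_{xx}[\xi]^2=P(t)[\xi]^2+R(t)[\alpha+R^{-1}Y\xi]^2 .
$$

If all $R(t)$ are positive definite, summation gives

$$
2\Omega=\sum_tR(t)[\alpha(t)+R(t)^{-1}Y(t)\xi(t)]^2 .
$$

Since $\xi(0)=0$, this vanishes only for $\alpha=0$.

Conversely, suppose that the form is positive definite and that $R(N),\dots,R(t+1)$ have been shown to be positive definite. Set $\alpha=0$ before step $t$, take any $\alpha(t)\ne0$, and choose the later values of $\alpha$ so that the later squares vanish. Then

$$
0<2\Omega=R(t)[\alpha(t)]^2 .
$$

Backward induction completes the proof. ∎
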